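# Lagged Directional Regression: Exhaustive Dimension Reduction for Predictors Sampled From a Reversible Diffusion

Claude

*Autonomous unpublished manuscript*

Directional regression recovers the central space under linearity, constant variance, and coverage conditions. We show that all three can be dropped when the $p$-dimensional predictor is recorded at equally spaced times along a stationary reversible diffusion with unknown coefficients. The spacing is fixed and need not be small. Our estimator comes from one eigendecomposition of a weighted sum of products of empirical directions. Suppose that the diffusion matrix is constant and the log density of the predictor has a bounded Hessian. Then for every fixed link, however rough, the estimator recovers the central space and its dimension whenever $p/n\to0$, although at a slow rate. Here $n$ is either the number of subjects, each with a slowly growing number of visits, or the length of a single series with a spectral gap. For sufficiently smooth links, known structural dimension, and predictors with bounded moments, we give a polynomial-time refinement. It uses a bounded number of visits per subject, allows a regular state-dependent diffusion matrix, and has error $O_P(\sqrt{p/n}+n^{-1/2+\alpha})$ for a prescribed $\alpha>0$. This is the minimax rate when $p\ge n^{2\alpha}$.

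KEY WORDS: Central space; Empirical directions; Exhaustive estimation; Linearity condition; Low-frequency data; Reversible diffusion.

## 1. INTRODUCTION

Let $X$ be a predictor in $\mathbb R^p$ and let $Y$ be a response. The central space $\mathcal S_{Y|X}$ is the smallest subspace such that $Y$ depends on $X$ only through the projection of $X$ onto it (Cook 1998). One would like an estimator that finds all of this space, makes no assumption on the shape of the distribution of $X$, is cheap to compute, and works once the sample size is large compared with $p$.

Inverse moment methods (Li 1991; Cook and Weisberg 1991) are cheap. Among them, the directional regression (DR) of Li and Wang (2007) regresses products of the empirical directions $X_i-X_j$ of Li, Zha, and Chiaromonte (2005) on the responses. DR needs linearity and constant variance conditions on $X$ to stay inside the central space. It needs a coverage condition on the first two inverse moments to fill it.

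The known ways around these conditions have costs. Hall and Li (1993) obtained linearity approximately, and for most subspaces. Smoothing and estimating equation methods (Xia, Tong, Li, and Zhu 2002; Li and Dong 2009; Ma and Zhu 2012) require high-dimensional smoothing or a nonconvex search. Methods based on Stein's identity need the density of $X$ or an estimate of its score (Babichev and Bach 2018; Tian 2026). In particular, Yuan, Xu, Kpotufe, and Hsu (2023) estimated a smoothed gradient outer product, exhaustively and at the parametric rate, when the density is known. Diakonikolas, Kane, and Ma (2026) treated log-concave predictors through polynomials of higher degree.

With independent observations some cost appears unavoidable. For every $k$ there are single-index regressions with a normal predictor for which efficient statistical query and low-degree methods need about $p^{k/2}$ observations (Damian, Pillaud-Vivien, Lee, and Bruna 2024; see Damian, Lee, and Bruna 2025 for several indices).

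In this article we show that empirical directions are much more informative when they join successive states of one process. We take the predictor to be a stationary reversible diffusion, the standard model for fluctuations about an equilibrium. Every smooth positive density is the stationary density of such a process. We introduce *lagged directional regression* and prove, under regularity bounds on the coefficients, that it is exhaustive and consistent when $p/n\to0$. Neither the density nor the drift is estimated. The main step is an approximation theorem whose constant does not depend on $p$ or on the link.

Several ingredients have earlier sources. That correlated examples can make learning easier is known for random walks on the Boolean cube (Bshouty, Mossel, O'Donnell, and Servedio 2005; Cornacchia, Mikulincer, and Mossel 2026). Random shifts of a normal predictor have a similar effect (Cornacchia, Mikulincer, and Mossel 2025). In those works the distribution of the predictor has a known form. That a reversible generator is determined by data at a fixed spacing was shown by Hansen and Scheinkman (1995); Gobet, Hoffmann, and Reiss (2004) and Nickl (2024) studied its estimation in fixed dimension. Our lag weights are the finite difference weights used for scalar diffusions by Stanton (1997) and Fan and Zhang (2003), whose justification is an expansion in a small spacing. Our limiting matrix is a smoothed version of the gradient outer product of Samarov (1993).

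Section 2 defines the method and states the approximation theorem, and Section 3 establishes exhaustiveness. Section 4 treats estimation and order determination. Section 5 allows a state-dependent diffusion matrix and obtains the optimal rate. The proofs are in the Appendix.

## 2. LAGGED DIRECTIONAL REGRESSION

Let $X_t$ be the stationary reversible diffusion with density $\pi=e^{-W}$ and generator
$$\mathcal Lf=\pi^{-1}\operatorname{div}(\pi a\nabla f).$$
Here $W$ and the symmetric matrix function $a$ are smooth and unknown. Equivalently, $dX_t=\mu(X_t)dt+\{2a(X_t)\}^{1/2}dB_t$, with $\mu=\operatorname{div}a-a\nabla W$. We take the spacing between observations as the unit of time. Given the path of $X$, the responses $Y_t$ at integer times are independent, and the distribution of $Y_t$ is a fixed function of $X_t$.

We assume that for some $K\ge1$, all $x$, and all unit vectors $v$,
$$v^T\nabla^2W(x)v\le K,\qquad K^{-1}\le v^Ta(x)v\le K,\qquad \|\nabla\{a(x)v\}\|_F\le K. \tag{1}$$
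Matrix norms without a subscript are operator norms.

When $a$ is a constant matrix $\Sigma$, we work with $\Sigma^{-1/2}X$, so that $a=I_p$ and only the first inequality remains. It holds for any distribution convolved with $N(0,K^{-1}I_p)$. For rough links we use the two-sided bound $\|\nabla^2W\|\le K$. This holds uniformly in $p$ for independent logistic or $t$ coordinates, for example, and for mixtures of $N(m,I_p)$ distributions with bounded $m$. Neither bound implies linearity or constant variance.

Let $\kappa$ map the response into the unit ball of a separable Hilbert space $\mathcal H$, with inner product written as a dot and norm $|\cdot|$. Put
$$G(x)=E\{\kappa(Y)\mid X=x\}.$$
Let $\mathcal S$ be the smallest subspace such that $G$ is almost everywhere a function of the projection onto it. Thus $v\perp\mathcal S$ if and only if $\partial_vG=0$ in the sense of distributions.

If $\kappa(y)\cdot\kappa(y')=e^{-|y-y'|}$, then the mean of $\kappa(Y)$ determines the distribution of $Y$, and so $\mathcal S=\mathcal S_{Y|X}$. If $\kappa$ is a vector of slice indicators, then $\mathcal S$ is the central space of the sliced response. Write $q=\dim\mathcal S$, let $\beta$ be an orthonormal basis of $\mathcal S$, and write $U=\beta^TX$ and $G(x)=g(\beta^Tx)$. We call $g$ the link.

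Fix $J\ge2$, and let
$$w_j=\frac{(-1)^{j-1}}{j}\binom Jj\quad(1\le j\le J),\qquad \varepsilon_J=(\log J)^{-1/2}.$$
From the $2J+2$ visits at times $-J,\dots,J+1$, define
$$\Lambda_J=\frac14\sum_{i,j=1}^Jw_iw_j\,E\big[k_{ij}\,(X_{-i}-X_0)(X_{1+j}-X_1)^T\big], \tag{2}$$
where $k_{ij}=\{\kappa(Y_{-i})-\kappa(Y_0)\}\cdot\{\kappa(Y_{1+j})-\kappa(Y_1)\}$. Also define
$$\Sigma_J=\frac12\sum_{j=1}^Jw_j\,E\big[(X_j-X_0)(X_j-X_0)^T\big]. \tag{3}$$
As in DR, (2) depends only on the regression of a product of two empirical directions on the responses. Here one direction points backward in time and the other forward.

Let $T_tf(x)=E\{f(X_t)\mid X_0=x\}$ and $D_vf=v^Ta\nabla f$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\pi)$. Define the matrix $\Lambda$ by
$$u^T\Lambda v=\langle T_{1/2}D_uG,\;T_{1/2}D_vG\rangle. \tag{4}$$
The Appendix shows that $T_{1/2}D_vG$ is well defined, by integration by parts, even when $G$ is merely measurable.

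**Theorem 1.** Assume (1). Then $\Lambda_J$ is symmetric and positive semidefinite, and the following statements hold with a constant $C$ that depends only on $K$.

a. $\|\Sigma_J-Ea(X)\|\le C\varepsilon_J^2$.

b. If $G$ is Lipschitz, with $\sum_i|\partial_iG|^2\le L^2$, then $\|\Lambda_J-\Lambda\|\le C(1+L)^2\varepsilon_J$.

c. If $a=I_p$ and $\|\nabla^2W\|\le K$, then $\|\Lambda_J-\Lambda\|\le C\varepsilon_J$ for every regression.

A fixed spacing suffices because reversibility puts the spectrum of $-\mathcal L$ in $[0,\infty)$. The weights act on that spectrum through
$$\psi(\lambda)=\sum_{j=1}^Jw_j(1-e^{-j\lambda}),\qquad \psi'(\lambda)=1-(1-e^{-\lambda})^J. \tag{5}$$
Thus $\psi(\lambda)$ is close to $\lambda$ up to about $\log J$. The proof controls the rest of the spectrum uniformly in $p$.

## 3. EXHAUSTIVE ESTIMATION

For a constant diffusion matrix, the limit in Theorem 1 spans exactly the right space.

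**Theorem 2.** Assume (1) with $a=I_p$. Then $\operatorname{span}(\Lambda)=\mathcal S$ for every regression. Moreover, the smallest nonzero eigenvalue of $\Lambda$ is bounded below by a positive constant that depends only on $K$, $\kappa$, and the distribution of $(U,Y)$.

On the original scale the first assertion reads $\Sigma^{-1}\operatorname{span}(\Lambda)=\mathcal S$. It gives the conclusions of both theorem 1 and theorem 3 of Li and Wang (2007), with no condition relating $X$ to $\mathcal S$. It covers symmetric, periodic, and discontinuous links, as well as links for which any prescribed number of inverse moments are uninformative.

The second assertion says that the other $p-q$ coordinates cannot make the signal vanish as $p$ grows. They may depend on $U$ nonlinearly, and $\beta^TX_t$ need not be a Markov process.

## 4. STATISTICAL INFERENCE

### 4.1 Estimation

We consider two sampling schemes.

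*Panel.* There are $n$ independent subjects, each with $2J+2$ consecutive visits.

*Series.* There is one series of length $n+2J+1$, which supplies $n$ overlapping windows of $2J+2$ visits. Here we assume a spectral gap: for some fixed $\rho<1$, $\|T_1f\|\le\rho\|f\|$ whenever $Ef(X)=0$.

Let $\widehat\Lambda_J$ and $\widehat\Sigma_J$ be the symmetrized sample averages corresponding to (2) and (3). Solve
$$\widehat\Lambda_J\hat v_i=\hat\lambda_i\widehat\Sigma_J\hat v_i,\qquad \hat\lambda_1\ge\cdots\ge\hat\lambda_p.$$
If $\widehat\Sigma_J$ is not positive definite, the estimate may be defined arbitrarily. The procedure is affine equivariant, so $\Sigma$ need not be known. It takes $O(nJ^2p^2+p^3)$ operations.

### 4.2 Order Determination and Consistency

Let $\hat q$ be the number of $\hat\lambda_i$ that exceed $\varepsilon_J^{1/2}$, and let $\widehat{\mathcal S}=\operatorname{span}(\hat v_1,\dots,\hat v_{\hat q})$. Write $\operatorname{dist}$ for the operator norm distance between the orthogonal projections onto two subspaces.

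In asymptotic statements, $p$, $W$, $a$, and $\beta$ may change with $n$. The constant $K$, the map $\kappa$, and the distribution of $(U,Y)$ stay fixed. Bounded $p$ is allowed.

**Theorem 3.** Suppose that the diffusion matrix is constant. On the standardized scale, suppose that either $\|\nabla^2W\|\le K$, or (1) holds and $g$ is Lipschitz. Let $p/n\to0$, $J\to\infty$, and $J=o\{\log(n/p)\}$. Then, under either sampling scheme and on the standardized scale,
$$P(\hat q=q)\to1\qquad\text{and}\qquad\operatorname{dist}(\widehat{\mathcal S},\mathcal S)=O_P(\varepsilon_J).$$

For a single series, the requirement $p/n\to0$ cannot be weakened, as the following standard bound shows.

**Proposition 1.** Let $a=I_p$ and $\pi=N(0,I_p)$. Let $Y=\pm1$ with $E(Y\mid X)=\frac12\sin(\beta^TX)$, where $\beta$ is a unit vector. There is a constant $c>0$ with the following property for all large $p$. For any estimator based on a total of $N$ visits, there is a $\beta$ at which its error exceeds $c\min(1,\sqrt{p/N})$ with probability at least $1/2$.

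## 5. STATE-DEPENDENT DIFFUSION AND THE OPTIMAL RATE

When $a$ varies with $x$, the matrix $\Lambda$ describes $a\nabla G$, which need not lie in any $q$-dimensional space. We undo the effect of $a$ by applying lagged DR again, with the directions already found serving as responses. This resembles the iterative Hessian transformation of Cook and Li (2002). We then refine the result by local least squares, in the spirit of Xia et al. (2002).

We use the panel scheme on the given scale, with $q$ known and $\mathcal H$ finite-dimensional. Let $\omega(u)=(1+|u|^2)^q$. Let $\mathcal F$ be the set of maps $H:\mathbb R^q\to\mathcal H$ such that $H/\omega$ has $L_2$-Sobolev norm of order $s$ at most $R$. This is a ball in a reproducing kernel Hilbert space, so least squares over $\mathcal F$ is a finite-dimensional constrained ridge regression.

Each stage below uses new subjects. Steps 2 and 3 use one visit per subject.

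*Step 1 (screening).* Start with $\mathcal V_0=\{0\}$. Given an orthonormal basis $u_1,\dots,u_d$ of $\mathcal V_k$, compute $\widehat\Lambda_J$ for $\kappa(Y)$, and also with $\kappa(Y)$ replaced by $(\cos u_i^TX,\sin u_i^TX)$ for each $i$. Obtain $\mathcal V_{k+1}$ by adjoining to $\mathcal V_k$ all eigenvectors of these matrices with eigenvalues above $\theta_k$. Stop after $k_0$ rounds.

*Step 2 (selection).* Take an $\eta$-net of the orthonormal $p\times q$ matrices with columns in $\mathcal V_{k_0}$. Minimize the sample mean of $|\kappa(Y)-H(b^TX)|^2$ over $b$ in the net and $H\in\mathcal F$. Call the minimizing matrix $b_1$.

*Step 3 (refinement).* For $t=1,\dots,m$, with $m=\lceil\log^2(n/p)\rceil$, fit $H_t\in\mathcal F$ by least squares at $b_t$. On a second batch, with sample mean $E_N$, set
$$b_{t+1}=b_t+\gamma E_N\big[X\{\kappa(Y)-H_t(b_t^TX)\}^T\dot H_t(b_t^TX)\big],$$
where $\dot H_t$ is the Jacobian. Each of the two batches has $N=\lfloor n/\{8(m-t+1)^2\}\rfloor$ subjects. Return $\widetilde{\mathcal S}=\operatorname{span}(b_{m+1})$.

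Step 3 uses fewer than half of the subjects. The rest are shared equally among the $k_0+1$ earlier stages.

**Theorem 4.** Assume (1). For each $k$, suppose that $E|v^TX|^k$ is bounded uniformly over unit vectors $v$ and over $n$. Fix $0<\alpha<1/2$, and suppose that $g$ has bounded derivatives up to an integer order $s\ge q+6q/\alpha$. Then there are constants $J,k_0,\theta_0,\dots,\theta_{k_0-1},\eta,R,\gamma$, independent of $n$ and $p$, such that if $p/n\to0$, then
$$\operatorname{dist}(\widetilde{\mathcal S},\mathcal S)=O_P\big(\sqrt{p/n}+n^{-1/2+\alpha}\big).$$

The number of visits is now bounded, and the computation is polynomial in $n$ and $p$. By Proposition 1, the rate is minimax when $p\ge n^{2\alpha}$. The constants depend on $K$, $\alpha$, $s$, $\kappa$, the moment bounds, and the distribution of $(U,Y)$.

## 6. CONCLUDING REMARKS

For predictors sampled from a reversible diffusion, regularity bounds on the coefficients can replace the linearity, constant variance, and coverage conditions. Products of two empirical directions then locate the central space from a sample whose size is linear in $p$.

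The results have limits. They do not apply to independent observations, and reversibility is used throughout the proofs. The rate proved for the one-step estimator is very slow, because its bias bound decreases logarithmically in $J$ while its sampling error bound grows exponentially. Theorem 4 removes this from the rate, but its constants can be very large and we give no data-driven choice for them. We have not studied numerical performance.

## APPENDIX: PROOFS

Write $A=-\mathcal L$, so that $T_t=e^{-tA}$. Let $\Pi_\ell$ be the spectral projection of $A$ onto $[0,\ell]$. We use the following standard facts, which hold because $a$ is smooth, bounded, and uniformly elliptic, and $\pi$ is a smooth positive probability density (Bakry, Gentil, and Ledoux 2014, chap. 3).

- The process does not explode.
- The operator $A$ is nonnegative and self-adjoint, with core $C_c^\infty$.
- Its quadratic form is $\mathcal E(f,f)=E(\nabla f^Ta\nabla f)$, with domain $H^1=\{f:f,\nabla f\in L_2(\pi)\}$, in which $C_c^\infty$ is dense.

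Put $\|f\|_*=\|(1+A)^{1/2}f\|$. By the spectral theorem, $\|T_sf\|_*\le C(1+s^{-1/2})\|f\|$. Operators act on $\mathcal H$-valued functions coordinatewise.

For a vector field $Z$, let $\delta Z=-\operatorname{div}Z+Z^T\nabla W$, so that $\delta$ is the adjoint of the gradient. For a unit vector $v$, put $\mu_v=v^T\mu=-\delta(av)$ and
$$\partial_v^*f=\delta(fv),\qquad D_v^*f=\delta(fav)=-D_vf-\mu_vf,\qquad M_v=D_v-D_v^*=2D_v+\mu_v.$$

**Lemma A.1.** Under (1), the operators $\partial_v^*$, $D_v$, $D_v^*$, $M_v$, and multiplication by $\mu_v$ map $H^1$ into $L_2(\pi)$ with norms at most $C=C(K)$. If also $a=I_p$ and $\|\nabla^2W\|\le K$, then $\|M_vf\|_*\le C\|(1+A)f\|$ on the domain of $A$.

*Proof.* Let $Z$ be smooth with compact support. Since $\partial_i\delta Z=\delta(\partial_iZ)+(\nabla^2W\,Z)_i$, two integrations by parts give the classical identity
$$E(\delta Z)^2=E(Z^T\nabla^2W\,Z)+\sum_{i,j}E(\partial_iZ_j\,\partial_jZ_i). \tag{A.1}$$
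The right side is at most $KE|Z|^2+E\|\nabla Z\|_F^2$. Taking $Z=fv$ and $Z=fav$ bounds $\partial_v^*$ and $D_v^*$. The bound for $D_v$ is immediate, and the remaining two operators are linear combinations of $D_v$ and $D_v^*$. The bounds extend to $H^1$ by density.

For the last assertion, take $Z=\nabla f$ in (A.1) to obtain $E\|\nabla^2f\|_F^2\le\|Af\|^2+K\|\nabla f\|^2$. Now
$$\nabla M_vf=2\nabla^2f\,v+\mu_v\nabla f-f\,\nabla^2W\,v.$$
The first assertion, applied to each $\partial_if$, gives $\|\mu_v\nabla f\|^2\le C(\|\nabla f\|^2+E\|\nabla^2f\|_F^2)$. This proves the bound on the core $C_c^\infty$, and hence on the domain. ∎

Taking $f=1$ shows that $\|\mu_v\|\le C$, and that $\|\mu_v\|_*\le C$ under the additional hypotheses. The lemma also allows us to define $T_{1/2}D_vG$ by
$$\langle T_{1/2}D_vG,\phi\rangle=\langle G,D_v^*T_{1/2}\phi\rangle,\qquad\phi\in L_2(\pi).$$
This element is linear in $v$, has norm at most $C$, and has its usual meaning when $G\in H^1$.

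**Lemma A.2.** Assume (1), and let $\Delta_t=v^T(X_t-X_0)$ for a unit vector $v$. Then $Ee^{\theta\Delta_t}\le e^{Kt\theta^2}$. If one of $F,f$ is bounded and the other is in $L_2(\pi)$, then
$$E\{\Delta_t\,F(X_0)\cdot f(X_t)\}=\int_0^t\langle F,T_{t-s}M_vT_sf\rangle\,ds. \tag{A.2}$$

*Proof.* We use the forward–backward decomposition of Lyons and Zheng (1988). We have $\Delta_t=N_t+\int_0^t\mu_v(X_s)ds$, where $N$ is a martingale with quadratic variation at most $2Kt$. The reversed process has the same distribution, so $-\Delta_t=\widetilde N_t+\int_0^t\mu_v(X_s)ds$ for another such martingale. Therefore
$$\Delta_t=(N_t-\widetilde N_t)/2, \tag{A.3}$$
and the Cauchy–Schwarz inequality gives the exponential bound.

For $r\ge1$, let $V_r=r\tanh(v^Tx/r)$ and $c_r=\operatorname{sech}^2(v^Tx/r)$. Multiplication by $V_r$ preserves $H^1$. Write $F_s=T_{t-s}F$ and $f_s=T_sf$. For $0<s<t$,
$$-\frac d{ds}\langle F_s,V_rf_s\rangle=\mathcal E(V_rF_s,f_s)-\mathcal E(F_s,V_rf_s)=\langle c_rF_s,D_vf_s\rangle-\langle D_vF_s,c_rf_s\rangle.$$
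The integral of the left side over $(0,t)$ is $E[\{V_r(X_t)-V_r(X_0)\}F(X_0)\cdot f(X_t)]$. The increment of $V_r$ is bounded by $|\Delta_t|$, and the right side is bounded by a multiple of $1+s^{-1/2}+(t-s)^{-1/2}$. Letting $r\to\infty$ gives (A.2) by dominated convergence. ∎

### Proof of Theorem 1

Define
$$D_{v,J}G(x)=\frac12\sum_jw_jE\big[\Delta_j\{G(X_j)-G(X_0)\}\mid X_0=x\big].$$
The two factors in $k_{ij}$ involve disjoint sets of times. Conditioning on the path therefore replaces each $\kappa(Y_t)$ in (2) by $G(X_t)$. Given $(X_0,X_1)$, the past and the future are independent, and the reversed past evolves by the same semigroup. Hence
$$u^T\Lambda_Jv=\langle D_{u,J}G,T_1D_{v,J}G\rangle=\langle T_{1/2}D_{u,J}G,T_{1/2}D_{v,J}G\rangle. \tag{A.4}$$
This proves symmetry and positive semidefiniteness.

Let $h(\lambda)=(1-e^{-\lambda})^J$. We claim that
$$h(\lambda)+h'(\lambda)\le C\varepsilon_J(1+\lambda)^{1/2},\qquad h(\lambda)\le C\varepsilon_J^2\lambda. \tag{A.5}$$
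For $\lambda\ge\frac12\log J$, both follow from $0\le h,h'\le1$. For smaller $\lambda$, use $(1-e^{-\lambda})^{J-1}\le e^{-(J-1)/\sqrt J}$ and $1-e^{-\lambda}\le\lambda$.

*Part a.* With $V_r$ as in the proof of Lemma A.2,
$$\frac12\sum_jw_jE\{V_r(X_j)-V_r(X_0)\}^2=\langle V_r,\psi(A)V_r\rangle.$$
By (5) and (A.5), $0\le\lambda-\psi(\lambda)\le\lambda h(\lambda)\le C\varepsilon_J^2\lambda^2$. Also $\|AV_r\|\le\|\mu_v\|+K\le C$. The displayed quantity is thus within $C\varepsilon_J^2$ of $\mathcal E(V_r,V_r)=E(c_r^2v^Tav)$. Let $r\to\infty$.

*Parts b and c.* Let $\|\phi\|=1$ and $f=T_{1/2}\phi$, so that $\|f\|_*\le C$. Reversibility gives
$$E\{\Delta_jG(X_j)\cdot f(X_0)\}=-E\{\Delta_jG(X_0)\cdot f(X_j)\}.$$
Apply (A.2) to the pair $(G,f)$ and to the scalar pair $(G\cdot f,1)$. This yields
$$-2\langle D_{v,J}G,f\rangle=\sum_jw_j\int_0^j\big\{\langle G,T_{j-s}M_vT_sf\rangle+\langle G\cdot f,T_s\mu_v\rangle\big\}ds.$$
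On the other hand, $-2\langle G,D_v^*f\rangle=\langle G,M_vf\rangle+\langle G\cdot f,\mu_v\rangle$. Subtracting, we obtain
$$2\langle T_{1/2}D_{v,J}G-T_{1/2}D_vG,\phi\rangle=\langle G,\mathcal R\phi\rangle+\langle G\cdot f,\bar h(A)\mu_v\rangle, \tag{A.6}$$
where $\bar h(\lambda)=1-\psi(\lambda)/\lambda\in[0,h(\lambda)]$ and
$$\mathcal R=M_vT_{1/2}-\sum_jw_j\int_0^jT_{j-s}M_vT_{s+1/2}\,ds.$$

By (A.5), the absolute value of the last term in (A.6) is at most
$$C\varepsilon_J\min\big(\|G\cdot f\|_*\|\mu_v\|,\ \|G\cdot f\|\,\|\mu_v\|_*\big).$$
In case b the first entry of the minimum is at most $C(1+L)$. In case c the second is at most $C$.

The weights are exponentially large, so the terms of $\mathcal R$ cannot be bounded separately. We use an elementary form of the double operator integral (Birman and Solomyak 2003). For $t>0$,
$$T_t=-\int_0^\infty\partial_\ell(e^{-t\ell})\,\Pi_\ell\,d\ell.$$
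Moreover, by (5),
$$\sum_jw_j\int_0^je^{-(j-s)\lambda-s\ell}ds=1-\int_0^1h\{\theta\ell+(1-\theta)\lambda\}d\theta.$$
Substitute the first formula for each semigroup to the right of $M_v$ in $\mathcal R$. The integrals converge absolutely, because $\|M_v\Pi_\ell\phi\|\le C(1+\ell)^{1/2}$. The second formula then gives
$$\mathcal R\phi=-\int_0^\infty m_\ell(A)M_v\Pi_\ell\phi\,d\ell,\qquad m_\ell(\lambda)=\partial_\ell\Big[e^{-\ell/2}\int_0^1h\{\theta\ell+(1-\theta)\lambda\}d\theta\Big].$$
By (A.5), $|m_\ell(\lambda)|\le C\varepsilon_Je^{-\ell/2}(1+\ell)^{1/2}(1+\lambda)^{1/2}$. The factor $(1+A)^{1/2}$ may be placed on either side of the inner product, so
$$|\langle G,\mathcal R\phi\rangle|\le C\varepsilon_J\int_0^\infty e^{-\ell/2}(1+\ell)^{1/2}\min\big(\|G\|_*\|M_v\Pi_\ell\phi\|,\ \|G\|\,\|M_v\Pi_\ell\phi\|_*\big)d\ell.$$
By Lemma A.1, the minimum is at most $C(1+L)(1+\ell)^{1/2}$ in case b and at most $C(1+\ell)$ in case c.

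Taking the supremum over $\phi$ in (A.6) bounds $\|T_{1/2}D_{v,J}G-T_{1/2}D_vG\|$ by $C(1+L)\varepsilon_J$ and by $C\varepsilon_J$, respectively. Since $\|T_{1/2}D_vG\|\le C$, comparing (4) with (A.4) completes the proof. ∎

### Proof of Theorem 2

We first construct test functions that do not depend on $p$.

**Lemma A.3.** Assume (1). There are finitely many smooth compactly supported maps $\chi_i:\mathbb R^q\to\mathcal H$ and a constant $c>0$, depending only on $\kappa$ and the distribution of $(U,Y)$, such that $f_i(x)=\chi_i(\beta^Tx)$ satisfy
$$\max_i|\langle G,\partial_v^*f_i\rangle|\ge c|\beta^Tv|\quad\text{for all }v. \tag{A.7}$$
Consequently, for every $p\times q$ matrix $b$ of full rank and every square integrable $H(b^TX)$,
$$\|G-H(b^TX)\|\ge c'\operatorname{dist}\{\operatorname{span}(b),\mathcal S\}, \tag{A.8}$$
where $c'>0$ depends also on $K$.

*Proof.* Let $\pi_U$ be the density of $U$. By (1), $\pi_U(u)e^{K|u|^2/2}$ is an integral of log-convex functions, and so is log-convex. It is finite almost everywhere, and hence everywhere. Thus $\pi_U$ is positive and locally Lipschitz.

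If $F\in L_2(\pi)$ has $\partial_vF=0$, then $\langle F,\partial_v^*f\rangle=0$ for $f\in C_c^\infty$, and by Lemma A.1 for all $f\in H^1$. So the component of $v$ orthogonal to $\mathcal S$ contributes nothing to (A.7). For $v=\beta z$, integration by parts gives $E(\partial_vW\mid U)=-\partial_z\log\pi_U(U)$. For general $v$, it follows that
$$\langle G,\partial_v^*\chi(U)\rangle=-\int g\cdot\partial_z(\chi\pi_U)\,du,\qquad z=\beta^Tv.$$

Suppose that the right side vanishes for all smooth compactly supported $\chi$. By approximation it vanishes for Lipschitz ones, including every test function divided by $\pi_U$. Then $\partial_zg=0$, and the minimality of $\mathcal S$ forces $z=0$. Hence finitely many $\chi_i$ make the linear map from $z$ to these integrals injective. This proves (A.7).

For a unit vector $v\perp\operatorname{span}(b)$, we may replace $G$ by $G-H(b^TX)$ in (A.7). Lemma A.1 then gives $c|\beta^Tv|\le C\|G-H(b^TX)\|$. Maximizing over $v$ gives (A.8). ∎

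Now let $a=I_p$, so that $D_v^*=\partial_v^*$. The range of $T_{1/2}$ is dense in $H^1$. Therefore $v^T\Lambda v=0$ if and only if
$$\langle G,\partial_v^*f\rangle=-\int G\cdot\partial_v(f\pi)\,dx=0\quad\text{for all }f\in C_c^\infty.$$
This says that $\partial_vG=0$, that is, $v\perp\mathcal S$.

For a unit vector $v\in\mathcal S$, let $f=\chi(U)$ attain the maximum in (A.7). The function $Af$ is a bounded function plus a sum of $q$ bounded multiples of the components of $\beta^T\mu$. Thus $\|(1+A)f\|\le C$, and $\|f-\Pi_\ell f\|_*\le C(1+\ell)^{-1/2}$. Writing $\Pi_\ell f=T_{1/2}(e^{A/2}\Pi_\ell f)$, we obtain
$$c\le|\langle G,\partial_v^*f\rangle|\le Ce^{\ell/2}(v^T\Lambda v)^{1/2}+C(1+\ell)^{-1/2}.$$
Choose $\ell$ so that the last term is at most $c/2$. ∎

### Proof of Theorem 3

By equivariance we may take $a=I_p$. We use Bernstein's inequality for subexponential variables. We also use the fact that an operator norm is at most twice the maximum of the bilinear form over a $1/4$-net of the sphere, which has at most $9^p$ points (Vershynin 2018, secs. 2.8 and 4.4).

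*Panel.* We have $|k_{ij}|\le4$. By Lemma A.2, each subject's contribution to $u^T\widehat\Lambda_Jv$ or $u^T\widehat\Sigma_Jv$ has subexponential norm at most $C(\sum_j|w_j|\sqrt j)^2\le C4^J$. A union bound over the net gives
$$\|\widehat\Lambda_J-\Lambda_J\|+\|\widehat\Sigma_J-\Sigma_J\|=O_P(4^J\sqrt{p/n}). \tag{A.9}$$
This argument uses only (1), so (A.9) also holds for nonconstant $a$.

*Series.* Divide the windows into $2J+2$ classes, each consisting of $N\asymp n/J$ consecutive disjoint windows. Within a class, the windows and their responses form a stationary Markov chain. Its transition operator has norm at most $\rho$ on centered functions, because adjacent windows interact only through one step of $X$. For such a chain, the average of a function bounded by $B$ deviates from its mean by more than $C_\rho B\sqrt{t/N}$ with probability at most $2e^{-t}$ (Fan, Jiang, and Sun 2021, thm. 1).

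Fix a class, lags $i,j$, and unit vectors $u,v$. Consider the summands
$$Z=k_{ij}\,u^T(X_{-i}-X_0)\,v^T(X_{1+j}-X_1),$$
with time measured within each window. Apply the decomposition (A.3) over the whole observation period. Since $a=I_p$, both martingales are multiples of Brownian motions. It follows that $|Z|\le2J\sum_{l=1}^4\zeta_l^2$, where for each $l$ the variables $\zeta_l$ are independent standard normals across the windows of the class.

Truncate $Z$ at $\pm8JB$. The remainder is at most $2J\sum_l(\zeta_l^2-B)_+$. For $t\le N$, its mean and its sample average are at most $CJ(e^{-cB}+\sqrt{t/N})$, except with probability $4e^{-t}$. Take $B=C\log(eN/t)$, and apply the Markov chain bound to the truncated part. The average of $Z$ is then within $CJ(t/N)^{1/3}$ of its mean, except with probability $6e^{-t}$.

The same argument applies to (3). Take $t$ to be a large multiple of $p+\log J$. A union bound over nets, lags, and classes gives (A.9) with right side $O_P\{5^J(p/n)^{1/3}\}$.

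*Conclusion.* Since $J=o\{\log(n/p)\}$, both sampling errors are $o_P(\varepsilon_J)$. By Theorem 1,
$$\|\widehat\Sigma_J-I_p\|+\|\widehat\Sigma_J^{-1/2}\widehat\Lambda_J\widehat\Sigma_J^{-1/2}-\Lambda\|=O_P(\varepsilon_J).$$
By Theorem 2 and Weyl's inequality, $\hat\lambda_q$ is bounded away from 0 with probability tending to 1, whereas the later eigenvalues are $O_P(\varepsilon_J)$. Hence $P(\hat q=q)\to1$. The Davis–Kahan inequality gives the bound on the distance. ∎

### Proof of Proposition 1

The distribution of the predictors does not depend on $\beta$, and the response probabilities lie in $[1/4,3/4]$. Conditioning on the predictors bounds the Kullback–Leibler divergence between two models by $CN|\beta-\beta'|^2$. For $0<r\le1$, a spherical cap of diameter $r$ contains $e^{cp}$ unit vectors whose spans are at least $cr$ apart. Apply Fano's inequality with $r^2$ a small multiple of $\min(1,p/N)$. ∎

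### Proof of Theorem 4

The constants $c$ and $C$ now depend on the quantities listed after the theorem. Choose $R$ so that $u\mapsto g(Bu)$ belongs to $\mathcal F$ whenever $\|B\|\le2$. By Sobolev embedding, members of $\mathcal F$ and their derivatives up to order $s-q$ are bounded by $C\omega$. The analysis of step 3 determines $\gamma$ and $\eta$, and $\eta$ determines the constants of step 1.

*Screening.* Let $F$ be either $G$ or $(\cos u^Tx,\sin u^Tx)$ with $|u|=1$, and let $\Lambda(F)$ be the corresponding matrix (4). Then
$$\operatorname{tr}\Lambda(F)\le\|a\nabla F\|^2\le C.$$
For a unit vector $v$, (1) and the bounds on two derivatives of $F$ give $\|D_vF\|_*\le C$. Splitting the spectrum at $\ell$ yields
$$\|D_vF\|^2\le e^\ell v^T\Lambda(F)v+C/\ell. \tag{A.10}$$

Fix $\tau>0$, and suppose inductively that $\dim\mathcal V_k\le d_k$ for a constant $d_k$. By (A.10), we can choose $\theta_k$ so that $v^T\Lambda(F)v\le2\theta_k$ implies $\|D_vF\|\le\tau/(d_k+1)$.

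Suppose that each matrix computed in round $k$ is within $\theta_k/2$ of its limit $\Lambda(F)$. By the trace bound, each has at most $2C/\theta_k$ eigenvalues above $\theta_k$. So we may set $d_{k+1}=d_k+2C(d_k+1)/\theta_k$. These recursions do not involve $J$, $p$, or $n$. For any fixed $k_0$, Theorem 1b and (A.9) therefore provide a fixed $J$ for which the supposition holds in all $k_0$ rounds with probability tending to 1.

For the trigonometric responses, $|D_vF|=|v^Tau|$. Hence, for all unit vectors $v\perp\mathcal V_{k+1}$ and $u\in\mathcal V_k$,
$$\|v^Ta\nabla G\|\le\tau,\qquad\|v^Tau\|\le\tau. \tag{A.11}$$

Let $P_k$ be the projection onto $\mathcal V_k$. Put $Q_k=I_p-P_k$, $z_k=Q_k\nabla G$, and $e_k=\|z_k\|$. We have $\nabla G=\sum_{i\le q}\beta_i\,\partial_ig(U)$. Thus $z_{k+1}$ is a combination, with bounded coefficients, of $q$ fixed vectors orthogonal to $\mathcal V_{k+1}$. Likewise $P_k\nabla G$ is such a combination of $q$ fixed vectors in $\mathcal V_k$. By (A.11),
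$$|\langle z_{k+1},az_k\rangle|\le|\langle z_{k+1},a\nabla G\rangle|+|\langle z_{k+1},aP_k\nabla G\rangle|\le C\tau.$$
The spaces are nested, so $\|z_k-z_{k+1}\|^2=e_k^2-e_{k+1}^2$. Therefore
$$\frac{e_k^2}{K}\le\langle z_k,az_k\rangle\le Ke_k(e_k^2-e_{k+1}^2)^{1/2}+C\tau\le\frac{e_k^2}{2K}+\frac{K^3}2(e_k^2-e_{k+1}^2)+C\tau.$$
This gives $e_{k+1}^2\le(1-K^{-4})e_k^2+C\tau$.

The matrix with entries $E\{\partial_ig(U)\cdot\partial_jg(U)\}$ is positive definite, because $\mathcal S$ is minimal and $\pi_U>0$. So $e_k\ge c\|Q_k\beta\|_F$. Taking $\tau$ small and $k_0$ large, we obtain $\|Q_{k_0}\beta\|_F\le\eta$ with probability tending to 1, while $\dim\mathcal V_{k_0}$ stays bounded.

*A uniform bound.* Put $e=n^{-1/2+\alpha}$. Fix $b$ with $\|b\|\le2$, fix $H_0\in\mathcal F$, and take a batch of size $N\ge cn/\log^4n$. We claim that with probability $1-O(1/n)$, simultaneously for all $H\in\mathcal F$,
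$$\big|(E_N-E)\big[\{\kappa(Y)-H(b^TX)\}\cdot f\big]\big|\le\frac{\|f\|^2}{\log n}+e^2,\qquad f=(H_0-H)(b^TX). \tag{A.12}$$

By the moment bounds, all sampled values of $b^TX$ lie in the ball of radius $n^{\alpha/(10q)}$ with probability $1-O(1/n)$. The complement of this ball contributes $O(1/n)$ to the expectations. On the ball, $\mathcal F$ is bounded in $C^{s-q}$ by $Cn^{\alpha/5}$.

The unit ball of $C^k$ on a $q$-dimensional ball of radius $r\ge1$ has uniform $\epsilon$-entropy at most $Cr^q\epsilon^{-q/k}$ (van der Vaart and Wellner 1996, thm. 2.7.1). Since $s-q\ge6q/\alpha$, the restricted class has an $n^{-2}$-net with at most $\exp(n^\alpha)$ elements for large $n$. For each element, the summands are bounded by $Cn^{2\alpha/5}$ and have variance at most $Cn^{2\alpha/5}\|f\|^2$. Bernstein's inequality and a union bound give deviations of at most
$$C\|f\|(n^{7\alpha/5}/N)^{1/2}+Cn^{7\alpha/5}/N.$$
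This implies (A.12). The same net shows that the sample mean of $|\kappa(Y)-H(b^TX)|^2$ is within $o_P(1)$ of its expectation, uniformly over $\mathcal F$.

*Selection.* The net in step 2 has bounded size and contains a matrix $b$ within $C\eta$ of $\beta$. For this matrix, $\|G-g(b^TX)\|\le C\eta$. The expected loss of any pair $(b,H)$ is a constant plus $\|G-H(b^TX)\|^2$. The selected pair thus has error at most $C\eta+o_P(1)$. By (A.8),
$$\operatorname{dist}\{\operatorname{span}(b_1),\mathcal S\}\le C\eta+o_P(1). \tag{A.13}$$

*One refinement step.* Drop the subscript $t$. Write $b=\beta B+\Delta$ with $\beta^T\Delta=0$, and let $d=\|\Delta\|_F$. Call $b$ *admissible* if the singular values of $B$ lie in $[1/2,3/2]$ and $d\le\eta_0$, where $\eta_0\le1/2$ is a small constant.

For admissible $b$, let $H_0(u)=g(B^{-T}u)$, which belongs to $\mathcal F$. Let $H$ be the least squares fit, and put
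$$r=G-H(b^TX),\qquad f=(H_0-H)(b^TX).$$
Since $G=H_0(b^TX-\Delta^TX)$,
$$f-r=\dot H_0(b^TX)\Delta^TX+O(|\Delta^TX|^2),\qquad\|f-r\|\le Cd. \tag{A.14}$$
The class $\mathcal F$ is convex, so the fit satisfies $E_N[\{\kappa(Y)-H(b^TX)\}\cdot f]\le0$. By (A.12),
$$\langle r,f\rangle\le\|f\|^2/\log n+e^2. \tag{A.15}$$
Insert (A.14) and (A.15) in the identity $\|r\|^2+\|f\|^2=\|f-r\|^2+2\langle r,f\rangle$. Together with (A.8), this gives
$$cd\le\|r\|,\qquad\|r\|+\|f\|\le C(d+e). \tag{A.16}$$

Next, $(\dot H-\dot H_0)(b^TX)$ tends to 0 in $L_4$, uniformly, as $d+e\to0$. To see this, take any sequence along which $d+e\to0$. Pass to a subsequence on which $B$ converges to some $B_\infty$ and, by the Arzelà–Ascoli theorem, $H-H_0$ converges in $C^1$ on compact sets. Then $b^TX$ converges in distribution to $B_\infty^TU$, which has full support, and all of its moments stay bounded. Since $\|f\|\to0$, the limit of $H-H_0$ is 0. The envelope $C\omega$ then gives convergence of the derivatives in $L_4$.

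Let $\Gamma=E\{Xr^T\dot H(b^TX)\}$ be the expected update direction. By Hölder's inequality, $\|\Gamma\|_F\le C\|r\|$. By (A.14) and the preceding paragraph,
$$\operatorname{tr}(\Delta^T\Gamma)=\langle r,\dot H(b^TX)\Delta^TX\rangle=\langle r,f-r\rangle+o(1)\,d\,\|r\|,$$
where $o(1)\to0$ as $d+e\to0$. For small $\eta_0$ and large $n$, (A.15) and (A.16) therefore give
$$\operatorname{tr}(\Delta^T\Gamma)\le-\tfrac12\|r\|^2+Ce^2.$$
For a sufficiently small fixed $\gamma$, it follows that
$$\|\Delta+\gamma(I_p-\beta\beta^T)\Gamma\|_F^2\le d^2-\tfrac\gamma2\|r\|^2+Ce^2\le\vartheta^2d^2+Ce^2,$$
with a constant $\vartheta<1$.

*Iteration.* Let $\xi_t$ be the Frobenius norm of the difference between the sample update direction and $\Gamma$ in round $t$. Set $\xi_t=0$ once an iterate has been inadmissible. The second batch is independent of $b_t$ and $H_t$, so $E\xi_t^2\le Cp(m-t+1)^2/n$.

The events (A.12) hold in all rounds with probability tending to 1. On these events, and while the iterates are admissible, the values $d_t$ of $d$ satisfy
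$$d_{t+1}\le\vartheta d_t+C(e+\xi_t),\qquad\|b_{t+1}-b_t\|_F\le C(d_t+e+\xi_t).$$
Now $\sum_t(e+\xi_t)=O_P(me+m^2\sqrt{p/n})=o_P(1)$. The total movement of the iterates is thus at most $Cd_1+o_P(1)$. By (A.13), a sufficiently small $\eta$ keeps all of them admissible with probability tending to 1. Finally,
$$d_{m+1}\le\vartheta^m+C\sum_{t=1}^m\vartheta^{m-t}(e+\xi_t)=O_P(\sqrt{p/n}+e),$$
and $\operatorname{dist}(\widetilde{\mathcal S},\mathcal S)\le2d_{m+1}$. ∎
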